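# Random Subspace Search Is Asymptotically Bayes-Optimal for Functional Optimisation under the Squared Exponential Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Functional Optimisation places a squared exponential Gaussian process on an infinite-dimensional space of kernels and searches it along random subspaces. Its guarantee assumes a finite effective dimension, which this prior does not have. We remove that assumption and determine the best that any policy can do. Suppose that the objective is drawn from the unit-variance squared exponential prior, that the lengthscale and the Gaussian noise variance $\sigma^2$ are known, and that queries are unconstrained in a space of dimension at least $T$. Then the largest expected value reachable with $T$ evaluations is $(1+o(1))\sqrt{\rho T}$, where $\rho\in(0,1]$ solves $\rho e^{1-\rho}=1/(1+\sigma^2)$. The upper bound holds for all adaptive policies in every dimension. It is matched by a random subspace search that spends about one evaluation per direction and never computes a posterior. Without noise, the optimal value lies between $\sqrt T-5$ and $\sqrt T$.

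## 1 Introduction

Bayesian optimisation has a well-defined best policy. Given a prior and a budget, it is the policy that maximises the expected value of the returned point (Močkus, 1975). The dynamic programme defining it is intractable, so practitioners use acquisition functions and, in large spaces, restrict the search to random subspaces (Wang et al., 2016, Kirschner et al., 2019). The cost of these shortcuts matters most when the variable is itself a function (Vien et al., 2018, Shilton et al., 2020, Sartor et al., 2026).

Arun Kumar et al. (2021) proposed Kernel Functional Optimisation (KFO), in which the variable is the kernel of a learning machine. KFO models the objective by a Squared Exponential (SE) Gaussian Process (GP) on a whole Hilbert space of kernels. It repeatedly optimises over a random subspace through the best kernel found so far. The analysis leaves two questions open: **(i)** it assumes a finite effective dimension, although sample paths of the surrogate almost surely depend on every coordinate of any finite-dimensional subspace, and **(ii)** it does not say whether a different use of the same evaluations could do much better.

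Existing theory does not settle these questions. Regret bounds based on the information gain (Srinivas et al., 2012), and the corresponding minimax lower bounds (Ma and Scarlett, 2026), are uninformative here because the information gain is linear in $T$. Bayesian lower bounds in fixed dimension are tight up to logarithmic factors for certain priors (Grünewälder et al., 2010, Scarlett, 2018). Local methods that estimate gradients from a GP (Müller et al., 2021) converge to stationary points (Wu et al., 2023), but this does not compare them with all other policies. Benning and Döring (2024) find the high-dimensional limit of gradient span algorithms on isotropic fields, given a full gradient at each step. The closest exact results that we know concern spin glasses. There, algorithms that take orthogonal steps (Subag, 2021) are optimal within a class of Lipschitz algorithms that see the entire objective (Huang and Sellke, 2021). We need a bound for all algorithms that see only $T$ noisy values.

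We solve this problem to first order for the SE prior with known hyperparameters. With unit signal variance, noise variance $\sigma^2$ and unconstrained queries in dimension at least $T$, the optimal expected value is

$$(1+o(1))\sqrt{\rho T},\qquad\text{where }\ \rho e^{1-\rho}=\frac1{1+\sigma^2},\quad 0<\rho\le1. \tag{1}$$

Our contributions are: **(i)** a variant of KFO that attains (1), with a finite-budget guarantee (Sections 3, 4.1 and 4.2), **(ii)** a sharp inequality for what any design can reveal about the gradients of the objective (Section 4.3), **(iii)** a proof that, to first order, every adaptive policy profits only from values and gradients at boundedly many points (Section 4.3), and **(iv)** the resulting exact constant, also under a norm constraint on the returned kernel (Section 4.4).

## 2 Background

**Notations** We write $\Pi_U$ for the orthogonal projection onto a subspace $U$, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $[\![\cdot]\!]$ for the Iverson bracket. The budget $T$ counts all evaluations. Points of the search space are written $x$, even when they are kernels.

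### 2.1 Bayesian Optimisation

Let $\mathcal H$ be a real inner product space and let $f\sim\mathcal{GP}(0,k)$ with

$$k(x,x')=\exp(-\|x-x'\|^2/2).$$

Thus distances are measured in lengthscales and values in signal standard deviations. A *policy* chooses $x_t\in\mathcal H$ from a random seed and the earlier observations. It then receives $y_t=f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$. After $T$ evaluations it returns a point $\hat x$. We write $\mathbb E_t$ for expectation given the seed and $y_{1:t}$, and say that a quantity determined by these is *known at time $t$*.

**Definition 1:** *For $R\in(0,\infty]$, the **optimal value** is $V_T=\sup\mathbb E f(\hat x)$, the supremum being over all policies with $\|\hat x\|\le R$. The queries are unconstrained, and $e^{-R^2}=0$ when $R=\infty$.*

In infinite dimension, each required value of $f$ is generated from its Gaussian conditional law given the values generated before. Only the Gram matrix of the points enters this law. Every policy can therefore be simulated in $\mathbb R^{T+1}$, by extending a linear isometry one point at a time. In the proofs we accordingly take $\mathcal H$ finite-dimensional, where $f$ has smooth sample paths. If $\sigma=0$, we assume without loss of generality that no query is repeated.

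### 2.2 RKHS and Hyper-RKHS

In KFO, $\mathcal H$ is the Reproducing Kernel Hilbert Space (RKHS) of a hyperkernel $\kappa$ (Ong et al., 2005), and $R=\infty$. Arun Kumar et al. (2021) equip it with either its own norm or the $L_2$ norm. Both choices are covered by Section 2.1.

The surrogate kernel $k$ has the feature map

$$\phi(x)=e^{-\|x\|^2/2}\bigoplus_{p\ge0}\frac{x^{\otimes p}}{\sqrt{p!}}\ \in\ \mathcal F=\bigoplus_{p\ge0}\mathcal H^{\otimes p}.$$

It takes values of unit norm and is 1-Lipschitz.

Apply the Gram–Schmidt procedure to the vectors $\phi(x_t)\oplus\sigma e_t\in\mathcal F\oplus\mathbb R^T$. Let $c_t$ be the $\mathcal F$-component of the $t$-th orthonormal vector. The same linear operations turn $y_{1:T}$ into the innovations $z_{1:T}$. By Gaussian conditioning, $z_t$ is standard normal given time $t-1$, and the posterior mean at $x$ is $\sum_tz_t\langle c_t,\phi(x)\rangle$. Hence

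$$\mathbb E f(\hat x)=\mathbb E\sum_{t=1}^Tz_t\langle c_t,\phi(\hat x)\rangle, \tag{2}$$

where $c_t$ is known at time $t-1$ and $\|c_t\|\le1$.

**Definition 2:** *For a finite set $\mathcal A\subset\mathcal H$ of **anchors**, $\Pi^{\mathcal A}$ is the orthogonal projection of $\mathcal F$ onto $\operatorname{span}\{\phi(a),\ \partial_v\phi(a):a\in\mathcal A,\ v\in\mathcal H\}$.*

This subspace represents the values and gradients of $f$ at the anchors.

## 3 Framework

### 3.1 Efficiency of a Probe

For $\tau>0$ define

$$\rho_\tau=\frac{\tau}{(1+\sigma^2)e^\tau-1}.$$

Given $f(x)$, this is the fraction of the variance of a directional derivative at $x$ that one evaluation at distance $\sqrt\tau$ in that direction explains. With $\rho$ as in (1),

$$\rho\big((1+\sigma^2)e^\tau-1\big)=e^{\tau+\rho-1}-\rho\ \ge\ \tau. \tag{3}$$

Thus $\rho_\tau\le\rho$. Equality holds at $\tau=1-\rho$ if $\sigma>0$, and in the limit $\tau\to0$ if $\sigma=0$.

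### 3.2 Simplex Subspace Search

Algorithm 1 keeps the outer-loop of KFO and replaces its inner Bayesian optimisation by a single batch of probes. The subspaces can be obtained by orthogonalising linearly independent draws from the hyper-GP $\mathcal{GP}(0,\kappa)$. Combining distant probes with short, observation-weighted steps is an idea from evolution strategies (Beyer, 1998, Arnold, 2006).

---

**Algorithm 1** Simplex Subspace Search

**Input**: budget $T$, radius $R$, squared probe distance $\tau$

1. Set $S=\lfloor\sqrt T\rfloor$, $x^\#_1=0$ and $\theta_s=e^{-R^2}+(1-e^{-R^2})s^2/S^2$
2. **for** $s=2,\dots,S$ **do** (outer-loop)
3. $\quad$ Draw, independently of $f$ and the noise, a subspace $E_s$ of dimension $d=2s-2$ orthogonal to the earlier ones
4. $\quad$ Take unit vectors $v_0,\dots,v_d\in E_s$ forming a regular simplex centred at $0$
5. $\quad$ Observe $y^{(i)}$ at $x^\#_{s-1}+\sqrt\tau\,v_i$ for $i=0,\dots,d$ (inner-loop)
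6. $\quad$ Set $G=\sum_iy^{(i)}v_i$ and $h_s=\sqrt{\log(\theta_s/\theta_{s-1})}$
7. $\quad$ Set $x^\#_s=x^\#_{s-1}+h_sG/\|G\|$
8. **end for**
9. return $\hat x=x^\#_S$

---

## 4 Theoretical Analysis

All statements concern the model of Section 2.1. The proofs are given in the Appendix.

### 4.1 Inner-loop

**Proposition 1:** *In round $s$ of Algorithm 1, with $d=\dim E_s$,*

$$\mathbb E f(x^\#_s)\ \ge\ e^{-h_s^2/2}\Big(\mathbb E f(x^\#_{s-1})+h_s\sqrt{\rho_\tau(d-1)}\Big).$$

A longer inner-loop cannot make up for a lack of new directions.

**Proposition 2:** *Fix $d$ and $r$. Suppose that a search starts at $0$ and takes one step of length at most $r$ in each of $S$ mutually orthogonal $d$-dimensional subspaces, drawn independently of $f$. Each step may use exact knowledge of $f$ on the affine subspaces searched so far, including the current one. Then the final point has expected value at most $\sqrt{1+CS}$, where $C$ depends only on $d$ and $r$.*

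### 4.2 Outer-loop

**Theorem 1:** *Let $\dim\mathcal H\ge T$ and $\tau>0$. Algorithm 1 uses fewer than $T$ evaluations, returns a point with $\|\hat x\|\le R$, and satisfies*

$$\mathbb E f(\hat x)\ \ge\ \sqrt{\rho_\tau(1-e^{-R^2})}\,\big(\sqrt T-5\big).$$

### 4.3 Limits for Arbitrary Policies

There are two ways in which a policy might hope to beat Algorithm 1. The first is to use correlated probes, such as central differences, that cancel the higher-order terms of $f$. The next result shows that this does not pay.

**Theorem 2:** *For any queries $x_1,\dots,x_T$ and any set $\mathcal A$ of $m$ anchors,*

$$\sum_{t=1}^T\|\Pi^{\mathcal A}c_t\|^2\ \le\ \rho T+m(m+1).$$

The inequality is deterministic, so the anchors may be chosen after all the data are seen.

The second way is to exploit curvature, several distant regions, or other information that is not a gradient. The next result shows that this contributes only $o(\sqrt T)$.

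**Theorem 3:** *For every $\eta\in(0,1)$ there is a number $m(\eta)$, depending only on $\eta$, with the following property. For every policy there are anchor sets $\mathcal A_0\subset\dots\subset\mathcal A_T$, with $\mathcal A_t$ known at time $t$, such that $\mathbb P(|\mathcal A_T|>m(\eta))\le\eta$ and*

$$\mathbb E f(\hat x)\ \le\ \mathbb E\sum_{t=1}^Tz_t\big\langle\Pi^{\mathcal A_{t-1}}c_t,\phi(\hat x)\big\rangle+40\,\eta^{1/4}\sqrt T+14\,\eta^{-3/4}T^{1/4}.$$

The anchors come from an energy increment argument in the spirit of the weak regularity lemma (Frieze and Kannan, 1999). We apply it to the conditional law of the policy's own final answer.

### 4.4 Overall Convergence

**Theorem 4:** *There is a universal sequence $\varepsilon_T\to0$ such that, for every $\mathcal H$, every $\sigma\ge0$ and every $R\in(0,\infty]$,*

$$V_T\ \le\ \Big(\sqrt{\rho(1-e^{-R^2})}+\varepsilon_T\Big)\sqrt T.$$

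*If $\sigma=0$, this holds with $\varepsilon_T=0$. If $\dim\mathcal H\ge T$, then*

$$V_T\ \ge\ \sqrt{\rho(1-e^{-R^2})}\,\big(\sqrt T-5\big).$$

For fixed $\sigma>0$ and $R$, in dimension at least $T$, Algorithm 1 with $\tau=1-\rho$ therefore attains a fraction $1-o(1)$ of the Bayes-optimal value. For $\sigma=0$, the same holds with $\tau\to0$. Restricting the queries can only lower the optimal value, so the upper bound also applies to every constrained search domain.

### 4.5 Computational Analysis

Given the subspaces, Algorithm 1 forms one weighted sum per round and inverts no covariance matrix. For $R=\infty$ the steps satisfy $h_s^2=2\log\frac s{s-1}$, so the budget need not be known in advance.

## 5 Numerical Illustration

Table 1 compares $\rho$ with two upper bounds on $V_T^2/T$ that follow from standard arguments. The mutual information bound of Russo and Zou (2016) gives $\log(1+\sigma^{-2})$. Bounding the posterior mean by its RKHS norm gives $1/(1+\sigma^2)$, because $\|c_t\|^2\le1/(1+\sigma^2)$. As the noise grows, both exceed $\rho$ by a factor tending to $e$.

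Table 1: Constants evaluated from the formulas, with $R=\infty$.

| $\sigma$ | Information bound | Norm bound | Exact constant $\rho$ | Probe distance $\sqrt{1-\rho}$ |
|---|---|---|---|---|
| 0.1 | 4.615 | 0.990 | 0.865 | 0.37 |
| 1 | 0.693 | 0.500 | 0.232 | 0.88 |
| 3 | 0.105 | 0.100 | 0.038 | 0.98 |

## 6 Conclusion

Under the surrogate used by KFO, a search through recentred random subspaces is asymptotically as good as the intractable Bayes-optimal policy. It achieves this with about one evaluation per new direction, at a distance determined by the noise level. The result assumes that the prior is correct and that its hyperparameters are known. It gives no useful rate for $\varepsilon_T$. We leave open the exact constants for Matérn priors, for constrained queries, and for budgets well above the dimension.

# A Appendix

## A.1 Proofs of Propositions 1 and 2

Condition on the subspaces, and let $E$ be the current one. For $x\in E^\perp$ put

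$$g(p)=f(x+p)-e^{-\|p\|^2/2}f(x),\qquad p\in E.$$

For $x'\in E^\perp$ we have $k(x+p,x')=e^{-\|p\|^2/2}k(x,x')$. Hence $g$ is independent of $f$ on $E^\perp$, and its law does not depend on $x$. The current point lies in $E^\perp$ and is determined by $f$ on $E^\perp$ and earlier independent randomness. Both facts therefore remain true when $x$ is the current point.

**Proposition 1.** Write $h=h_s$. The simplex satisfies

$$\sum_iv_i=0,\qquad \langle v_i,v_j\rangle=-1/d\ \ (i\ne j),\qquad \sum_iv_iv_i^{\mathsf T}=(1+1/d)I_E.$$

So $G=\sum_i(g(\sqrt\tau v_i)+\epsilon_i)v_i$ is a centred Gaussian vector with covariance $\varsigma^2I_E$, where

$$\varsigma^2=(1+1/d)\big(1+\sigma^2-e^{-\tau(1+1/d)}\big).$$

Gaussian regression gives

$$\mathbb E[g(p)\mid G]=\varsigma^{-2}e^{-(\tau+\|p\|^2)/2}\sum_i\langle v_i,G\rangle\,e^{\sqrt\tau\langle v_i,p\rangle}.$$

The regression residual is a continuous centred field independent of $G$, so we may substitute $p=hG/\|G\|$. Since $G$ and $-G$ have the same law, the last exponential can be replaced by $\sinh$ after taking expectations. Using $u\sinh(cu)\ge cu^2$ for $c\ge0$,

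$$\mathbb E\,g(hG/\|G\|)\ \ge\ \varsigma^{-2}e^{-(\tau+h^2)/2}\sqrt\tau\,h\,(1+1/d)\,\mathbb E\|G\|.$$

Let $\mu_d$ be the mean norm of a standard Gaussian vector in $\mathbb R^d$. Since $\mu_d\mu_{d+1}=d$ and $\mu_{d+1}\le\sqrt{d+1}$, we have $\mathbb E\|G\|\ge\varsigma d/\sqrt{d+1}$. The right side above is thus at least

$$he^{-h^2/2}\Big(\frac{d\,\tau}{(1+\sigma^2)e^\tau-e^{-\tau/d}}\Big)^{1/2}.$$

The denominator is at most $\tau/\rho_\tau+\tau/d\le(1+1/d)\tau/\rho_\tau$. The claim follows from $d^2/(d+1)\ge d-1$. ∎

**Proposition 2.** By the Cauchy–Schwarz inequality, for $p\neq0$,

$$f(x+p)^2\ \le\ f(x)^2+\frac{g(p)^2}{1-e^{-\|p\|^2}}.$$

Since $g(0)=0$, for $\|p\|\le r$ the last term is at most $(1+r^2)\sup_{\|q\|\le r}\|\nabla g(q)\|^2$. This has a finite mean $C=C(d,r)$ by Fernique's theorem. The final value therefore has second moment at most $1+CS$. ∎

## A.2 Proof of Theorem 1

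The algorithm uses $\sum_{s=2}^S(2s-1)=S^2-1$ evaluations and $S^2-S$ dimensions. Its steps are orthogonal, so $\|\hat x\|^2=\log(\theta_S/\theta_1)\le R^2$.

Let $u_s=\mathbb E f(x^\#_s)$, so that $u_1=0$. Proposition 1 gives

$$\sqrt{\theta_s}\,u_s\ \ge\ \sqrt{\theta_{s-1}}\,u_{s-1}+\sqrt{\rho_\tau(2s-3)\,\theta_{s-1}h_s^2}.$$

From $\log u\ge1-1/u$ and $\theta_{s-1}/\theta_s\ge(1-1/s)^2$,

$$\theta_{s-1}h_s^2\ \ge\ (\theta_s-\theta_{s-1})\frac{\theta_{s-1}}{\theta_s}\ \ge\ (1-e^{-R^2})\frac{2s-1}{S^2}\Big(1-\frac1s\Big)^2.$$

Also $\sqrt{(2s-3)(2s-1)}\,(1-1/s)\ge2s-5$ and $\sum_{s=2}^S(2s-5)=S^2-4S+3$. As $\theta_S=1$, summing gives $u_S\ge\sqrt{\rho_\tau(1-e^{-R^2})}\,(S-4)$. Finally, $S\ge\sqrt T-1$. ∎

## A.3 Grading of the Feature Space

For a subspace $U\subset\mathcal H$, let $P^U_j$ project $\mathcal F$ onto the span of the tensors that have exactly $j$ factors in $U^\perp$ and all others in $U$. Put $Q^U=I-P^U_0-P^U_1$. Write $x=a+b$ with $a\in U$ and $b\perp U$, and similarly for $x'$. Expanding the tensor powers gives

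$$\langle P^U_j\phi(x),\phi(x')\rangle=k(a,a')\,k_j(b,b'),\qquad k_j(b,b')=e^{-(\|b\|^2+\|b'\|^2)/2}\frac{\langle b,b'\rangle^j}{j!}, \tag{4}$$

$$P^U_0\phi(x)=e^{-\|b\|^2/2}\phi(a),\qquad P^U_1\phi(x)=e^{-\|b\|^2/2}\,\partial_b\phi(a). \tag{5}$$

Now let $U\subset W$. The projections for $U$ and $W$ are diagonal in a common tensor basis, and $Q^W\preceq Q^U$. So we have the orthogonal decomposition

$$Q^U=Q^W+P^W_1Q^U+P^W_0Q^U. \tag{6}$$

Define $\omega_U(x)=\exp(-\operatorname{dist}(x,U)^2/2)$.

**Lemma 1:** *Let $U\subset W$, let $x$ be a random point, and put $J=\mathbb E[\omega_W(x)-\omega_U(x)]$.*

*(a) $\mathbb E\|P^W_0Q^U\phi(x)\|\le2J$.*

*(b) If no enlargement of $W$ by one dimension raises $\mathbb E\,\omega_W(x)$ by more than $\eta$, then*

$$\|\mathbb E\,Q^W\phi(x)\|^2\le2\eta\qquad\text{and}\qquad\|\mathbb E\,P^W_1Q^U\phi(x)\|^2\le4\eta J.$$

Proof: Write $x=a+p+b$ with $a\in U$, $p\in W\cap U^\perp$ and $b\perp W$. Put $u=\|p\|^2$ and $\tau=\|b\|^2$. Then

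$$e^{-\tau/2}(1-e^{-u})\ \le\ 2e^{-\tau/2}(1-e^{-u/2})=2\big(\omega_W(x)-\omega_U(x)\big). \tag{7}$$

As in (4), the part of $\phi$ with $i$ factors in $W\cap U^\perp$ and $j$ factors in $W^\perp$ has kernel $k(a,a')k_i(p,p')k_j(b,b')$.

(a) The projection $P^W_0Q^U$ selects $j=0$ and $i\ge2$. Hence

$$\|P^W_0Q^U\phi(x)\|^2=e^{-\tau}\big(1-e^{-u}(1+u)\big)\le e^{-\tau}(1-e^{-u})^2,$$

where we used $e^{-u}\ge1-u$. Now apply (7).

(b) Let $x'$ be an independent copy of $x$, and let $W'=W+\mathbb Rx'$. Since $\phi(x')=P^{W'}_0\phi(x')$ is a unit vector,

$$\|\mathbb E\,Q^W\phi(x)\|^2=\mathbb E\langle Q^W\phi(x),\phi(x')\rangle\le\mathbb E\|P^{W'}_0Q^W\phi(x)\|\le2\eta.$$

The last step is (a), applied to $W\subset W'$ conditionally on $x'$.

The projection $P^W_1Q^U$ selects $j=1$ and $i\ge1$. Up to a linear isometry, therefore, $P^W_1Q^U\phi(x)=\zeta\otimes\beta$, where $\beta=e^{-\tau/4}b$ and $\|\zeta\|^2=e^{-\tau/2}(1-e^{-u})$. For a unit vector $v\perp W$, the hypothesis gives

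$$\mathbb E\langle\beta,v\rangle^2\ \le\ 2\,\mathbb E\big[e^{-\tau/2}\big(e^{\langle b,v\rangle^2/2}-1\big)\big]\ \le\ 2\eta.$$

By Cauchy–Schwarz, each coordinate $\zeta_l$ of $\zeta$ satisfies $\|\mathbb E\,\zeta_l\beta\|^2\le2\eta\,\mathbb E\zeta_l^2$. Summing over $l$ and using (7) gives $4\eta J$. ∎

## A.4 Proof of Theorem 2

**Lemma 2:** *For any queries and any subspace $U$, $\ \sum_t\|P^U_1c_t\|^2\le\rho T$.*

Proof: If $\sigma=0$ then $\rho=1$ and the claim is immediate. Let $\sigma>0$. Write $P=P^U_1$, and extend all projections by zero on $\mathbb R^T$. The sum equals $\operatorname{tr}(P\,\Pi_V)$, where $V$ is the span of the vectors $\phi(x_i)\oplus\sigma e_i$. Put

$$\chi_i=\big(\phi(x_i)-P^U_0\phi(x_i)\big)\oplus\sigma e_i,\qquad V_{\mathcal I}=\operatorname{span}\{\chi_i:i\in\mathcal I\},\qquad\Phi(\mathcal I)=\operatorname{tr}(P\,\Pi_{V_{\mathcal I}}).$$

The space $V$ lies in the orthogonal sum of $V_{\{1,\dots,T\}}$ and the range of $P^U_0$, and $PP^U_0=0$. So it suffices to prove $\Phi(\mathcal I)\le\rho|\mathcal I|$ for every index set $\mathcal I$.

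Suppose that $\mathcal I$ is a counterexample of smallest size $n$, and write $\Phi=\Phi(\mathcal I)$. Let $\chi_i^*\in V_{\mathcal I}$ be the basis dual to the $\chi_i$, and put

$$w_i=P\chi_i^*,\qquad\xi_i=P\chi_i,\qquad\ell_i=\langle w_i,\xi_i\rangle.$$

Since $\Pi_{V_{\mathcal I}}=\sum_i\chi_i^*\chi_i^{\mathsf T}$ and $\Phi=\|P\,\Pi_{V_{\mathcal I}}\|_{\mathrm F}^2$,

$$\Phi=\sum_i\ell_i=\sum_{i,j}\langle w_i,w_j\rangle\langle\chi_i,\chi_j\rangle. \tag{8}$$

*Step 1: every $\ell_i$ is positive.* The vector $\chi_i^*$ spans the orthogonal complement of $V_{\mathcal I\setminus\{i\}}$ in $V_{\mathcal I}$. With $\gamma=\|\chi_i^*\|^2$, minimality gives

$$\|w_i\|^2/\gamma=\Phi(\mathcal I)-\Phi(\mathcal I\setminus\{i\})>\rho.$$

As $\chi_i^*=\sum_j\langle\chi_i^*,\chi_j^*\rangle\chi_j$, its $e_i$-coordinate is $\sigma\gamma$. Therefore $\|Q^U\chi_i^*\|^2\le(1-\rho)\gamma-\sigma^2\gamma^2$. Put $\nu=\sigma^2\gamma$, which lies in $[0,1-\rho]$. From $\langle\chi_i^*,\chi_i\rangle=1$ and $\|Q^U\chi_i\|\le1$,

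$$1-\ell_i\ \le\ \nu+\frac{\sqrt{\nu(1-\rho-\nu)}}\sigma\ \le\ \frac{1-\rho}2\Big(1+\sqrt{1+\sigma^{-2}}\Big).$$

The second inequality follows on writing $\nu=(1-\rho)(1+\cos\vartheta)/2$. The right side is less than $1$ exactly when $1/(1+\sigma^2)<4\rho/(1+\rho)^2$. By (1), this condition reads $1-\frac{1-\rho}2<e^{-(1-\rho)/2}$, which holds because $\rho<1$. Thus $\ell_i>0$.

*Step 2: a rank bound.* Let $b_i=\Pi_{U^\perp}x_i$ and $\tau_i=\|b_i\|^2$. By (4), $\|\xi_i\|^2=\tau_ie^{-\tau_i}$, so $\tau_i>0$ by Step 1. Also by (4), and $e^r-1=r\int_0^1e^{\lambda r}d\lambda$,

$$\langle\chi_i,\chi_j\rangle=\langle\xi_i,\xi_j\rangle\int_0^1e^{\lambda\langle b_i,b_j\rangle}d\lambda+\sigma^2[\![i=j]\!].$$

For each $\lambda$ choose vectors $\alpha_i$ with $\langle\alpha_i,\alpha_j\rangle=e^{\lambda\langle b_i,b_j\rangle/2}$. This is possible because that matrix is positive semidefinite. Define

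$$Y_\lambda=\sum_i(w_i\otimes\alpha_i)(\xi_i\otimes\alpha_i)^{\mathsf T}.$$

Then (8) becomes

$$\Phi=\int_0^1\|Y_\lambda\|_{\mathrm F}^2\,d\lambda+\sigma^2\sum_i\|w_i\|^2. \tag{9}$$

By Step 1, the numbers $\ell_i/\Phi$ form a probability vector. Let $\bar\tau=\sum_i\ell_i\tau_i/\Phi$. The operator $Y_\lambda$ has rank at most $n$, so by Jensen's inequality

$$\|Y_\lambda\|_{\mathrm F}^2\ \ge\ \frac{(\operatorname{tr}Y_\lambda)^2}n=\frac1n\Big(\sum_i\ell_ie^{\lambda\tau_i/2}\Big)^2\ \ge\ \frac{\Phi^2}ne^{\lambda\bar\tau}.$$

Next, $\|w_i\|\ge\ell_i/\|\xi_i\|=\ell_ie^{\tau_i/2}\tau_i^{-1/2}$, and the function $e^{\tau/2}\tau^{-1/2}$ is convex. Hence

$$\sum_i\|w_i\|^2\ \ge\ \frac1n\Big(\sum_i\|w_i\|\Big)^2\ \ge\ \frac{\Phi^2}n\cdot\frac{e^{\bar\tau}}{\bar\tau}.$$

Substituting both bounds in (9) and using (3),

$$\Phi\ \ge\ \frac{\Phi^2}n\cdot\frac{(1+\sigma^2)e^{\bar\tau}-1}{\bar\tau}\ \ge\ \frac{\Phi^2}{\rho n}.$$

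So $\Phi\le\rho n$, a contradiction. ∎

To deduce Theorem 2, take $U=\operatorname{span}\mathcal A$. The vectors $\phi(a)$ and $\partial_v\phi(a)$ with $a\in\mathcal A$ and $v\in U$ span a subspace $Z$ of the range of $P^U_0$, and $\dim Z\le m(m+1)$. For $v\perp U$, the vector $\partial_v\phi(a)$ lies in the range of $P^U_1$ by (5). Hence $\Pi^{\mathcal A}\preceq\Pi_Z+P^U_1$. Bessel's inequality gives $\sum_t\|\Pi_Zc_t\|^2\le\dim Z$, and Lemma 2 bounds the other term. ∎

## A.5 Proof of Theorem 3

*Step 1: the anchors.* Define $L$ by $e^{-L^2/2}=\eta$. We maintain a subspace $U$ and a union $B$ of open balls of radius $L$, starting from $U=\{0\}$ and $B=\emptyset$. At each time $t=0,\dots,T$, consider the potential

$$\mathbb E_t\big[\omega_U(\hat x)+[\![\hat x\in B]\!]\big]\in[0,2].$$

While adding one vector to $U$ or one ball to $B$ raises it by more than $\eta$, we make such an addition. Call the result $(U_t,B_t)$.

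To make the choices measurable, take the first suitable vector or centre from a fixed countable dense set. Nothing is lost by this, because the suitable vectors and centres form open sets.

Let $J_t$ be the total rise at time $t$, and let $n$ be the total number of additions. By the tower property the expected rises telescope, so

$$\sum_t\mathbb EJ_t\le2,\qquad\mathbb E\,n\le2/\eta. \tag{10}$$

At each time with an addition, we adjoin to the anchors an $\eta$-net, within $U_t$, of $\Pi_{U_t}B_t$. This defines $\mathcal A_t$. A ball of radius $L$ in dimension $j$ has an $\eta$-net of size at most $(1+2L/\eta)^j$. With $n_0=\lceil2/\eta^2\rceil$, the event $n\le n_0$ therefore implies

$$|\mathcal A_T|\le m(\eta):=n_0^2(1+2L/\eta)^{n_0}.$$

By (10) and Markov's inequality, this event has probability at least $1-\eta$.

*Step 2: the remainder.* Write $\Pi_t=\Pi^{\mathcal A_t}$ and $Q_t=Q^{U_t}$. Define a map $\Theta_t:\mathcal H\to\mathcal F^3$ by

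$$\Theta_t(x)=\Big(Q_t\phi(x),\ \ [\![x\notin B_t]\!]\,\phi(x),\ \ [\![x\in B_t]\!]\,(I-\Pi_t)(I-Q_t)\phi(x)\Big).$$

Let $q_t=\big((I-\Pi_{t-1})c_t,\ (I-Q_{t-1})(I-\Pi_{t-1})c_t,\ c_t\big)$. This vector is known at time $t-1$, has $\|q_t\|^2\le3$, and satisfies

$$\langle(I-\Pi_{t-1})c_t,\phi(x)\rangle=\langle q_t,\Theta_{t-1}(x)\rangle.$$

Put

$$N_t=\mathbb E_t\Theta_t(\hat x),\qquad N_t^-=\mathbb E_t\Theta_{t-1}(\hat x),\qquad\Delta_t=N_t^--N_{t-1}.$$

Then $\mathbb E_{t-1}\Delta_t=0$. Since also $\mathbb E_{t-1}z_t=0$, equation (2) becomes

$$\mathbb E f(\hat x)=\mathbb E\sum_tz_t\langle\Pi_{t-1}c_t,\phi(\hat x)\rangle+\mathbb E\sum_tz_t\langle q_t,\Delta_t\rangle. \tag{11}$$

*Step 3: $\|N_t\|^2\le5\eta$.* The first component of $N_t$ has squared norm at most $2\eta$, by Lemma 1(b) applied to the conditional law of $\hat x$.

For the second, let $x,x'$ be independent draws from that law. Its squared norm is $\mathbb E\big[k(x,x')[\![x,x'\notin B_t]\!]\big]$. No open ball of radius $L$ has mass above $\eta$ outside $B_t$, so this is at most $\eta+e^{-L^2/2}=2\eta$.

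For the third, let $x=a+b\in B_t$ with $a\in U_t$ and $b\perp U_t$. Choose an anchor $a'\in U_t$ within $\eta$ of $a$. By (5), $(I-Q_t)\phi(a'+b)$ lies in the range of $\Pi_t$. Since $\phi$ is 1-Lipschitz, the third component of $\Theta_t(x)$ has norm at most $\eta$.

*Step 4: the cost of the additions.* Let $F(N)=\sqrt{\eta+\|N\|^2}$, a convex and 1-Lipschitz function. We claim that

$$F(N_t^-)\le F(N_t)+7J_t. \tag{12}$$

If there is no addition at time $t$, then $N_t^-=N_t$. Otherwise $J_t>\eta$, and we compare the components of $N_t^-$ and $N_t$.

- By (6) and Lemma 1 with $U=U_{t-1}$ and $W=U_t$, the first components differ by a sum of two vectors. One is orthogonal to the first component of $N_t$ and has squared norm at most $4\eta J_t$. The other has norm at most $2J_t$.
- The second components differ by at most the conditional mass of $B_t\setminus B_{t-1}$, which is at most $J_t$.
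- The third components differ by at most $2\eta\le2J_t$.

Hence $F(N_t^-)\le\sqrt{F(N_t)^2+4\eta J_t}+5J_t$. Since $F\ge\sqrt\eta$, the square root is at most $F(N_t)+2\sqrt\eta\,J_t$. This proves (12).

*Step 5: the remainder has small variation.* Let $I_t$ be the indicator that there is no addition at time $t$. If $I_t=1$, both $N_{t-1}$ and $N_t^-$ lie in the ball $\|N\|^2\le5\eta$. On this ball,

$$\nabla^2F\succeq\eta F^{-3}I\succeq6^{-3/2}\eta^{-1/2}I.$$

Using this when $I_t=1$, and convexity when $I_t=0$,

$$F(N_t^-)-F(N_{t-1})\ \ge\ \langle\nabla F(N_{t-1}),\Delta_t\rangle+\frac{I_t\|\Delta_t\|^2}{30\sqrt\eta}.$$

The inner product has mean zero. Summing over $t$ and using (10), (12) and $F(N_T)\le\sqrt6$,

$$\mathbb E\sum_tI_t\|\Delta_t\|^2\ \le\ 30\sqrt\eta\,(\sqrt6+14)\ \le\ 510\sqrt\eta.$$

By Cauchy–Schwarz, the terms with $I_t=1$ contribute at most $\sqrt{3T\cdot510\sqrt\eta}\le40\eta^{1/4}\sqrt T$ to the last sum in (11).

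For the other terms, $|\langle q_t,\Delta_t\rangle|\le6$, and there are at most $n$ of them. By Hölder's inequality and (10), they contribute at most

$$6\Big(\mathbb E\sum_tz_t^4\Big)^{1/4}(\mathbb E\,n)^{3/4}\ \le\ 6(3T)^{1/4}(2/\eta)^{3/4}\ \le\ 14\,\eta^{-3/4}T^{1/4}.\qquad∎$$

## A.6 Proof of Theorem 4

The lower bound follows from Theorem 1, because $\sup_\tau\rho_\tau=\rho$ and $V_T\ge0$.

For the upper bound, fix a policy with $\|\hat x\|\le R$, and let $M_t=\mathbb E_t\phi(\hat x)$. This martingale has $\|M_T\|=1$ and $\|M_0\|\ge\langle M_0,\phi(0)\rangle\ge e^{-R^2/2}$. Therefore

$$\mathbb E\sum_t\|M_t-M_{t-1}\|^2\le1-e^{-R^2}.$$

For bounded vectors $u_t\in\mathcal F$ known at time $t-1$, Cauchy–Schwarz gives

$$\mathbb E\sum_tz_t\langle u_t,\phi(\hat x)\rangle=\mathbb E\sum_tz_t\langle u_t,M_t-M_{t-1}\rangle\le\Big((1-e^{-R^2})\,\mathbb E\sum_t\|u_t\|^2\Big)^{1/2}. \tag{13}$$

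Taking $u_t=c_t$ and using (2) proves the statement for $\sigma=0$.

In general, take the anchors of Theorem 3 and $u_t=\Pi^{\mathcal A_{t-1}}c_t$. The anchor sets increase, so $\|u_t\|\le\|\Pi^{\mathcal A_T}c_t\|\le1$. Write $m=m(\eta)$. Applying Theorem 2 on the event $|\mathcal A_T|\le m$,

$$\mathbb E\sum_t\|u_t\|^2\ \le\ \rho T+m(m+1)+\eta T.$$

Theorem 3 and (13) now give

$$\frac{\mathbb E f(\hat x)}{\sqrt T}\ \le\ \sqrt{\rho(1-e^{-R^2})}+\frac{m(\eta)+1}{\sqrt T}+\sqrt\eta+40\eta^{1/4}+14\eta^{-3/4}T^{-1/4}.$$

Let $\varepsilon_T$ be the infimum over $\eta\in(0,1)$ of the sum of the last four terms. It depends only on $T$. Letting first $T\to\infty$ and then $\eta\to0$ shows that $\varepsilon_T\to0$. ∎
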